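# The price of selecting a partition in density estimation under $\mathbb{L}^p$ loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how close an estimator can come to the best piecewise polynomial estimator of a given degree, simultaneously for all densities in $\mathbb{L}^p([0,1])$, $1<p<\infty$. The loss is the $p$-th power of the $\mathbb{L}^p$ distance. Over dyadic partitions, the smallest possible ratio between the risk and the ideal risk is bounded when $p<2$, of order $\log n/\log\log n$ when $p=2$, and of order $(\log n)^{p/2}$ when $p>2$. For $p<2$, it remains bounded over all partitions into intervals. We deduce, for $1<p<2$, the exact minimax rate on the limiting Besov classes $\mathcal{B}^\alpha_{\pi,\pi}(R)$, $\alpha=1/\pi-1/p$, under a bound on an $\mathbb{L}^q$ norm with $q>p$.

**Keywords and phrases:** Density estimation, oracle inequality, partition selection, unbounded densities.

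## 1. Introduction

We observe independent random variables $X_1,\dots,X_n$ with common density $f\in\mathbb{L}^p([0,1])$, where $p\in(1,+\infty)$. To each partition $m$ of $[0,1]$ into intervals corresponds a histogram, or more generally a piecewise polynomial estimator $\hat f_m$. The best partition depends on $f$. Our aim is to determine how much must be lost for not knowing it, when nothing else is assumed about $f$.

The question arises from [Sar21]. Theorem 4 of that paper is an oracle inequality over dyadic partitions that allows unbounded densities. Its variance term is multiplied by $\ell_m+\log n$, where $\ell_m$ is the depth of $m$. The author notes that this factor cannot be dropped in general, because the minimax rates of the sparse zone contain a logarithm, see [DJKP96]. This zone exists only when $p>2$, however, and the argument says nothing about smaller values of $p$.

Some results are available for particular losses. When $p=2$, the logarithm can be avoided for dyadic partitions of limited depth, with constants that depend on $\|f\|_\infty$, see [Aka12]. The role of this norm is analysed in [Bir14]. The inequalities of [RBRTM11, LW19] allow unbounded densities, but contain logarithmic factors. For the Hellinger loss and arbitrary intervals, a logarithm is necessary [BM98], and we refer to [CL26] for recent upper bounds. For the $\mathbb{L}^1$ loss, the estimation term $\sqrt{D/n}$ is attainable with $D$ arbitrary intervals [ADLS17]. It may be much larger than the error of $\hat f_m$, which depends on the probabilities of the intervals. These probabilities appear in the $\mathbb{L}^1$ bound of [HJOR20], at the cost of a factor $\sqrt{\log n}$.

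We show that there are three regimes. When $1<p<2$, selection costs only a constant factor, even among all partitions into intervals. When $p=2$, the price over dyadic partitions is of order $\log n/\log\log n$. It thus lies strictly between the constant of the bounded case and the usual logarithm. When $p>2$, it is of order $(\log n)^{p/2}$. This last order is the one suggested by the sparse zone, and the first two cases are our main contribution.

We borrow the selection rule from [Sar14, Sar21], where it is derived from Lepski's method [Lep92]. When $p<2$, we run it on a binary tree of statistically equivalent blocks [Tuk47], as in [HJOR20]. The new part is the control of the stochastic error. Since $p>1$, a few observations that happen to be close to each other may produce a very large loss. We handle these clusters by a recursive moment inequality on the tree when $p<2$, and by a truncation adapted to Poisson tails when $p=2$.

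Section 2 states the main result. Section 3 describes the estimators, gives their risk bounds and applies them to Besov classes. The proofs are in Section 4.

## 2. Main results

### 2.1. Ideal risk

We fix a degree $r\ge0$ and write $d_p$ for the $\mathbb{L}^p$ distance. Let $\mathcal{M}_{\rm int}$ be the collection of all finite partitions of $[0,1]$ into intervals of positive length, and $\mathcal{M}_\infty$ the subcollection of partitions into dyadic intervals. Let $\mathcal{P}_r(m)$ be the space of functions that are polynomial of degree at most $r$ on each $I\in m$. With $P(I)=\int_If$, we set

$$v_n(f,m)=\sum_{I\in m}|I|^{1-p}\min\Big\{P(I),\sqrt{P(I)/n}\Big\}^p,\qquad \rho_n(f,m)=d_p^p(f,\mathcal{P}_r(m))+v_n(f,m).$$

We call $\rho_n(f,m)$ the ideal risk. The minimum corresponds to the choice, on each interval, between estimating $f$ by zero and estimating it from the data. The price of selection in a collection $\mathcal{M}$ is

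$$\mathcal{C}_n(\mathcal{M})=\inf_{\hat f}\sup_f\frac{\mathbb{E}_f[d_p^p(f,\hat f)]}{\inf_{m\in\mathcal{M}}\rho_n(f,m)},$$

where $\hat f$ ranges over all estimators, possibly randomized, and $f$ over all densities in $\mathbb{L}^p([0,1])$.

### 2.2. Price of selection

For $n\ge3$, we set

$$\lambda_n=\frac{\log n}{\log\log n}\quad\text{if }p=2,\qquad\lambda_n=\log n\quad\text{if }p>2.$$

**Theorem 1.** *There exist $c,C>0$, depending only on $p$ and $r$, with the following properties.*

- *If $1<p<2$, then $\mathcal{C}_n(\mathcal{M}_\infty)\le\mathcal{C}_n(\mathcal{M}_{\rm int})\le C$ for all $n\ge1$.*
- *If $2\le p<\infty$, then $c\lambda_n^{p/2}\le\mathcal{C}_n(\mathcal{M}_\infty)\le C\lambda_n^{p/2}$ for $n$ large enough.*

In particular, for $p>1$ and for either collection, the price is bounded if and only if $p<2$. We do not determine the order of $\mathcal{C}_n(\mathcal{M}_{\rm int})$ when $p\ge2$.

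The lower bound for $p=2$ is obtained with an almost uniform density carrying one spike of height $\log n$. A spike of this height cannot be located even when it holds about $\log n/\log\log n$ observations. It is also high enough for the $\log n$ dyadic intervals that isolate it to contribute no more to the ideal risk than the spike itself, up to a constant.

The conclusion is the same if we compare with the actual risk of the projection estimator $\hat f_m$ on $\mathcal{P}_r(m)$, up to a parametric term.

**Proposition 2.** *Let $\bar\rho_n(f,m)=\mathbb{E}_f[d_p^p(f,\hat f_m)]+n^{-p/2}\|f\|_p^p$. Then $\rho_n(f,m)\le C\bar\rho_n(f,m)$, where $C$ depends only on $p$. Moreover, Theorem 1 remains true when $\rho_n$ is replaced by $\bar\rho_n$.*

## 3. Estimation procedure

### 3.1. Trees of intervals

We use the first $n'$ observations, and denote by $N_J$ the number of those that fall in an interval $J$. The choice of $n'$ and of the tree depends on $p$.

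*Case $p<2$.* We set

$$\beta=1-p/2,\qquad t=\lceil2/\beta\rceil,\qquad k=20t.$$

If $n\le k$, we take $\hat f=0$. Otherwise, $n'$ is the largest integer of the form $k2^\ell+1$, $\ell\ge0$, that does not exceed $n$. Thus $n'>n/2$. Let $X_{(1)}<\dots<X_{(n')}$ be the order statistics. The nodes of height $l\in\{0,\dots,\ell\}$ are the intervals

$$\big(X_{(ik2^l+1)},\,X_{((i+1)k2^l+1)}\big],\qquad0\le i<2^{\ell-l}.$$

They satisfy $N_J=k2^l$ and form a binary tree with root $J_0=(X_{(1)},X_{(n')}]$.

*Case $p\ge2$.* We draw $n'$ from the Poisson distribution with mean $n/2$, independently of the data. If $n'>n$, we take $\hat f=0$. The nodes are all the dyadic intervals, and $J_0=[0,1]$.

A *tree partition* is a finite partition of $J_0$ into nodes. We write $m'\succeq m$ when $m'$ is a tree partition that refines $m$.

### 3.2. Projection estimators

Let $Q_{J,j}$ be the Legendre polynomial of degree $j$, transported to $J$, extended by zero and normalized by $\|Q_{J,j}\|_\infty=1$. We define

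$$\hat s_J=\sum_{j=0}^r\frac{2j+1}{|J|}\Big(\sum_{i=1}^{n'}Q_{J,j}(X_i)\Big)Q_{J,j},\qquad\hat s_m=\sum_{J\in m}\hat s_J.$$

The usual projection estimator $\hat f_m$ is given by the same formula with $n$ in place of $n'$, divided by $n$.

### 3.3. Selection rule

For $\kappa>0$, we set

$$\operatorname{pen}(m)=\kappa\sum_{J\in m}W_J,\qquad W_J=\begin{cases}|J|^{1-p}N_J^{p/2}&\text{if }p<2,\\ |J|^{1-p}(\lambda_nN_J+\lambda_n^2)^{p/2}&\text{if }p\ge2,\end{cases}$$

and

$$\gamma(m)=\sup_{m'\succeq m}\big\{d_p^p(\hat s_m,\hat s_{m'})-\operatorname{pen}(m')\big\}.$$

We select a tree partition $\hat m$ minimizing $\gamma(m)+2\operatorname{pen}(m)$, ties being broken in a fixed order. A minimizer exists: the criterion is at least $\operatorname{pen}(m)$, and only finitely many partitions have a penalty below a given number. Our estimator is $\hat f=\hat s_{\hat m}/n'$ when $p<2$, and $\hat f=2\hat s_{\hat m}/n$ when $p\ge2$.

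### 3.4. Risk bounds

**Theorem 3.** *Let $1<p<2$. There exist $\kappa$ and $C$, depending only on $p,r$, such that for all $n\ge1$ and all densities $f\in\mathbb{L}^p([0,1])$,*

$$\mathbb{E}_f[d_p^p(f,\hat f)]\le C\inf_{m\in\mathcal{M}_{\rm int}}\big\{d_p^p(f,\mathcal{P}_r(m))+v_n(f,m)\big\}.$$

**Theorem 4.** *Let $2\le p<\infty$. There exist $\kappa$ and $C$, depending only on $p,r$, such that for all $n\ge3$ and all densities $f\in\mathbb{L}^p([0,1])$,*

$$\mathbb{E}_f[d_p^p(f,\hat f)]\le C\inf_{m\in\mathcal{M}_\infty}\big\{d_p^p(f,\mathcal{P}_r(m))+\lambda_n^{p/2}v_n(f,m)\big\}.$$

The main estimation term in inequality (8) of [Sar21] comes from an upper bound on $\sum_I|I|^{1-p}P(I)^{p/2}$, see the proof of Lemma 3 there. Our estimators therefore satisfy that inequality with $\ell_m+\log n$ replaced by $1$ when $1<p<2$, and by $\lambda_n$ when $p\ge2$. Its term involving $w(m)$ and its condition $n\ge\|f\|_p$ both disappear.

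### 3.5. Minimax bound

We suppose here that $1<p<2$. For $q\in(p,+\infty]$, we set

$$\nu=\min\Big\{\frac12,\ \frac{1/p-1/q}{1-1/q}\Big\},$$

so that $\nu=1/2$ if and only if $q\ge p/(2-p)$. Let $\sigma_D(f)$ be the infimum of $d_p(f,\mathcal{P}_r(m))$ over the partitions $m\in\mathcal{M}_{\rm int}$ with at most $D$ intervals.

**Corollary 5.** *For all densities $f\in\mathbb{L}^q([0,1])$, the estimator of Theorem 3 satisfies*

$$\mathbb{E}_f[d_p^p(f,\hat f)]^{1/p}\le C\inf_{D\ge1}\big\{\sigma_D(f)+\|f\|_q^{1-\nu}(D/n)^\nu\big\},$$

*where $C$ depends only on $p,r$.*

This bound applies on the line $\alpha=1/\pi-1/p$, which bounds the region where the rates of [Sar21] hold. Proposition 2 of that paper shows that a bound on $\|f\|_p$ does not ensure uniform consistency there. A bound on a higher norm does. Let $\omega_\pi(f,\cdot)$ be the $\mathbb{L}^\pi$ modulus of smoothness of order $\lfloor\alpha\rfloor+1$, and let $\mathcal{B}^\alpha_{\pi,\pi}(R)$ be the set of functions such that

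$$\int_0^\infty\big[x^{-\alpha}\omega_\pi(f,x)\big]^\pi\frac{\mathrm{d}x}{x}\le R^\pi.$$

**Theorem 6.** *Let $1<p<2$, $q\in(p,+\infty]$, $\alpha\in(0,r+1)$, $1/\pi=\alpha+1/p$, $R>0$ and $L>1$. Let $\mathcal{F}$ be the set of densities $f\in\mathcal{B}^\alpha_{\pi,\pi}(R)$ with $\|f\|_q\le L$. Then, for $n$ large enough,*

$$c\,n^{-\alpha\nu/(\alpha+\nu)}\le\inf_{\tilde f}\sup_{f\in\mathcal{F}}\mathbb{E}_f[d_p^p(f,\tilde f)]^{1/p}\le\sup_{f\in\mathcal{F}}\mathbb{E}_f[d_p^p(f,\hat f)]^{1/p}\le C\,n^{-\alpha\nu/(\alpha+\nu)},$$

*where $\hat f$ is the estimator of Theorem 3 and $c,C>0$ do not depend on $n$.*

The usual rate $n^{-\alpha/(1+2\alpha)}$ thus holds exactly when $q\ge p/(2-p)$. The estimator does not use $\alpha$, $q$, $R$ or $L$. For $q=+\infty$ and $\pi\ge1$, the upper bound is known up to logarithmic factors, see [GL14].

### 3.6. Computation

When $p<2$, the estimator can be computed in $\mathcal{O}(n\log n)$ operations, an integral being counted as one operation as in [Sar21]. Indeed, $\gamma(m)$ is a sum of terms attached to the nodes $J\in m$. Each term is obtained by one bottom-up pass over the descendants of $J$, and the tree has $\mathcal{O}(\log n)$ levels. One more pass gives $\hat m$.

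## 4. Proofs

### 4.1. Preliminaries

Except in Section 4.7, constants depend only on $p$ and $r$. Let $\Pi_J$ be the $\mathbb{L}^2$ projection on the polynomials of degree at most $r$ on $J$, and $f_m=\sum_{I\in m}\Pi_If$. As $|Q_{J,j}|\le1$,

$$\sup_J|\Pi_Jh|\le(r+1)^2|J|^{-1}\int_J|h|.$$

Hence $\Pi_J$ is bounded on $\mathbb{L}^p$, and for $I\in m$,

$$d_p(f,f_m)\le Cd_p(f,\mathcal{P}_r(m)),\qquad\sup_I|f_m|\le CP(I)/|I|.\tag{1}$$

Since $P(I)\le\sqrt n\min\{P(I),\sqrt{P(I)/n}\}$, we deduce

$$\int_If^p\le C\int_I|f-f_m|^p+C|I|^{1-p}P(I)^p,\qquad\|f\|_p^p\le Cn^{p/2}\rho_n(f,m).\tag{2}$$

In Sections 4.4 and 4.5, $s$ and $g$ are the same multiple of $f$ and $f_m$. We then write

$$\mu_J=\int_Js,\quad b_J=\int_J|s-g|^p,\quad G_J=\sup_J|g|,\quad\varepsilon_J=\max_{j\le r}\Big|\sum_{i=1}^{n'}Q_{J,j}(X_i)-\int Q_{J,j}s\Big|.$$

If $J$ is contained in an interval of $m$, then $\Pi_Jg=g$ on $J$. Therefore,

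$$\int_J|s-\hat s_J|^p\le C\big(b_J+|J|^{1-p}\varepsilon_J^p\big),\tag{3}$$

$$G_J\le\frac C{|J|}\int_J|g|\le C\Big(\frac{\mu_J}{|J|}+\Big(\frac{b_J}{|J|}\Big)^{1/p}\Big).\tag{4}$$

The next lemma is the deterministic argument in Proposition 8 of [Sar21].

**Lemma 1.** *Let $m$ be a tree partition and $B\ge0$. Suppose that $2^{p-1}d_p^p(s\mathbb{1}_{J_0},\hat s_{m'})\le B+\operatorname{pen}(m')$ for all $m'\succeq m$. Then*

$$d_p^p(s\mathbb{1}_{J_0},\hat s_{\hat m})\le2^{p-1}\big(3B+5\operatorname{pen}(m)\big).$$

*Proof.* The triangle inequality gives $\gamma(m)\le2B+\operatorname{pen}(m)$. The coarsest common refinement $m'$ of $m$ and $\hat m$ is included in $m\cup\hat m$, so $\operatorname{pen}(m')\le\operatorname{pen}(m)+\operatorname{pen}(\hat m)$. Consequently,

$$2^{1-p}d_p^p(s\mathbb{1}_{J_0},\hat s_{\hat m})\le B+\gamma(\hat m)+2\operatorname{pen}(m')\le B+\gamma(m)+4\operatorname{pen}(m).\qquad\square$$

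### 4.2. Proof of Theorem 1

The upper bounds follow from Theorems 3 and 4. For the lower bound, we set $H=\log n$ if $p=2$, and $H=1$ if $p>2$. We choose $w=2^{-j}$ such that

$$\tfrac1{32}\log n<nHw\log(1+H)\le\tfrac1{16}\log n.$$

Then $nHw\ge c\lambda_n$, and $\sqrt n\le1/w\le n^2$ for $n$ large. For each dyadic interval $J$ of length $w$, consider the density

$$f^J=1-Hw+H\mathbb{1}_J.$$

These $1/w$ densities are at mutual distance $H(2w)^{1/p}$. Moreover,

$$n\int f^J\log f^J\le2nHw\log(1+H)\le\tfrac14\log(1/w).$$

By Fano's lemma [Tsy09], every estimator has a risk at least $cH^pw$ at one of them.

The density $f^J$ is piecewise constant on a partition $m\in\mathcal{M}_\infty$ made of $J$ and of $j$ intervals of lengths $w,2w,\dots,1/2$. Hence,

$$\rho_n(f^J,m)\le\sum_{I\in m}|I|^{1-p}\Big(\frac{P(I)}n\Big)^{p/2}\le n^{-p/2}\Big[(2H)^{p/2}w^{1-p/2}+\sum_{l<j}(2^lw)^{1-p/2}\Big].\tag{5}$$

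The last sum equals $j\le CH$ when $p=2$, and is geometric when $p>2$. In both cases, the right-hand side is at most $C(H/n)^{p/2}w^{1-p/2}$. We conclude that $\mathcal{C}_n(\mathcal{M}_\infty)\ge c(nHw)^{p/2}$. $\square$

### 4.3. Proof of Proposition 2

We have $d_p(f,\mathcal{P}_r(m))\le d_p(f,\hat f_m)$. Let $U=\sum_{i\le n}\mathbb{1}_I(X_i)-nP(I)$. Jensen's inequality gives $\int_I|f-\hat f_m|^p\ge|I|^{1-p}|U/n|^p$. With $v=nP(I)(1-P(I))$, Hölder's inequality yields

$$\mathbb{E}|U|\ge\frac{(\mathbb{E}U^2)^{3/2}}{(\mathbb{E}U^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\frac12\min\{v,\sqrt v\}.$$

This bounds the terms of $v_n(f,m)$ for which $P(I)\le1/2$. There is at most one other term, and it is at most $|I|^{1-p}n^{-p/2}\le2^pn^{-p/2}\|f\|_p^p$. The first assertion follows, and with it the upper bounds for $\bar\rho_n$.

For the lower bound, it suffices by (2) to check that the risk of $\hat f_m$ at $f^J$ is at most a constant times the middle term of (5). This is a variance computation when $p=2$. When $p>2$, it follows from Rosenthal's inequality, since $nP(I)\ge1$ for all $I\in m$ when $n$ is large. $\square$

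### 4.4. Proof of Theorem 3

The case $n\le k$ follows from (2). We suppose $n>k$ and fix $m\in\mathcal{M}_{\rm int}$.

Let $F$ be the distribution function of $f$, and $E_1,\dots,E_{n'+1}$ be independent standard exponential variables. We set $\Gamma_i=E_1+\dots+E_i$ and $\Gamma=\Gamma_{n'+1}$. We may assume that $X_{(i)}=F^{-1}(\Gamma_i/\Gamma)$. Then $\Gamma$ is independent of the order statistics, and hence of $\hat f$. By Chebyshev's inequality, the event

$$\Omega_0=\big\{|\Gamma-n'|\le2\sqrt{n'}\big\}$$

has probability at least $1/2$. On this event, $\Gamma\le3n'$.

We take $s=\Gamma f$ and $g=\Gamma f_m$. The *block* of a node $J=(X_{(i)},X_{(i+N_J)}]$ is the vector $(E_{i+1},\dots,E_{i+N_J})$. Its sum is $\mu_J$, and disjoint nodes have independent blocks. We define

$$D_J=1+\max_{j\le N_J}|E_{i+1}+\dots+E_{i+j}-j|,\qquad Z_J=\max\Big\{\frac{D_J}{\sqrt{N_J}},\frac{\mu_J}{N_J},\frac{N_J}{\mu_J}\Big\}\ge1.$$

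For $x\in J$, the number of observations in $(X_{(i)},x]$ differs from the integral of $s$ over this interval by at most $D_J$. An integration by parts then gives $\varepsilon_J\le CD_J$.

Moreover, $\mathbb{E}Z_J^{10t}\le C$. For the first two ratios, this follows from the inequalities of Doob and Rosenthal. For the third, we use $N_J\ge20t$ to get

$$\mathbb{E}(N_J/\mu_J)^{10t}=\prod_{j=1}^{10t}\frac{N_J}{N_J-j}\le2^{10t}.$$

The first lemma deals with the node that contains a given point.

**Lemma 2.** *Let $\mathcal{T}_l$ be the set of nodes of height $l$. Suppose that $V_J\ge0$ is the same function of the block of $J$ for all $J\in\mathcal{T}_l$. Then, for all $x\in[0,1]$,*

$$\mathbb{E}\sum_{J\in\mathcal{T}_l}V_J\mathbb{1}_J(x)\le3\,\mathbb{E}[V_KZ_K],$$

*where $K$ is the first node of $\mathcal{T}_l$.*

*Proof.* Let $u=F(x)$, $N=k2^l$, $J=(X_{(i)},X_{(i+N)}]$ and $\Gamma'=\Gamma-\mu_J$. If $x\in J$, then $\Gamma_i\le u\Gamma\le\Gamma_i+\mu_J$, and therefore

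$$|\Gamma_i/\Gamma'-u|\le\mu_J/\Gamma'.$$

The block of $J$, the sum $\Gamma'$ and the ratio $\Gamma_i/\Gamma'$ are independent. The laws of the first two do not depend on $i$. The ratio has the law of the $i$-th order statistic $U_{(i)}$ of $n'-N$ uniform variables. The left-hand side in the lemma is thus at most

$$\mathbb{E}\Big[V_K\,\#\big\{i\equiv1\ (\mathrm{mod}\ N):|U_{(i)}-u|\le\mu_K/\Gamma'\big\}\Big],$$

where the block of $K$, $\Gamma'$ and the uniform variables are independent.

The ranks of the uniform variables that fall in this window are consecutive. The cardinality is therefore at most one plus their number divided by $N$. Since $\mathbb{E}[1/\Gamma']=1/(n'-N)$, its expectation given the block is at most $1+2\mu_K/N\le3Z_K$. $\square$

The second lemma replaces the union bound over the nodes. A *subtree rooted at $K$* is a finite set of nodes included in $K$ that contains $K$ and the parent of each of its other elements.

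**Lemma 3.** *There exist a constant $a\ge1$ and variables $S_J\ge0$ with the following properties. Each $S_J$ is a function of the block of $J$, the same for all nodes of a given height, and $\mathbb{E}S_J^t\le1$. Moreover, let $T$ be any subtree, with root $K$, and let $(u_J)_{J\in T}$ be non-negative numbers such that $u_{J'}\le2^{-\beta}u_J$ when $J'$ is a child of $J$. Then*

$$\sum_{J\in T}u_JZ_J^5\le u_KS_K+(a+4)\sum_{J\in T}u_J\mathbb{1}\{Z_J^5\le a\}.\tag{6}$$

*Proof.* Let $Y_J=Z_J^5-(a+4)\mathbb{1}\{Z_J^5\le a\}$. We define recursively

$$S_J=\big(Y_J+2^{-\beta}(S_{J'}+S_{J''})\big)_+,$$

where $J',J''$ are the children of $J$, and $S_{J'}=S_{J''}=0$ if $J$ has height zero. Then $u_JY_J$ is at most $u_JS_J$ minus the sum of $u_{J'}S_{J'}$ over the children of $J$ that belong to $T$. Summing over $T$ gives (6).

We prove the moment bound by induction on the height. The variables $U'=(S_{J'}-2)_+$ and $U''=(S_{J''}-2)_+$ are independent. By the induction hypothesis, each has a $t$-th moment at most $1$, and is non-zero with probability at most $2^{-t}$. Therefore,

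$$\mathbb{E}(U'+U'')^t\le2+2^{t-1}\mathbb{E}\big[(U')^t\mathbb{1}_{U''>0}+(U'')^t\mathbb{1}_{U'>0}\big]\le3.$$

Now $S_J\le(Y_J+4)_++2^{-\beta}(U'+U'')$ and $(Y_J+4)_+\le5Z_J^{10}/a$. Minkowski's inequality gives

$$(\mathbb{E}S_J^t)^{1/t}\le C/a+2^{-\beta}3^{1/t}.$$

As $\beta t\ge2$, the last term is smaller than $1$. It remains to take $a$ large enough. $\square$

We now approximate $m$ by a tree partition $\tilde m$. Starting from $J_0$, we split every node of positive height that contains an endpoint of an interval of $m$. A cell of $\tilde m$ is *inner* if it contains no such endpoint. It is then included in some $I\in m$. The other cells have height zero, and we call them *boundary* cells. We set $u_J=G_J^{p-1}N_J^\beta$ and

$$A_1=\sum_{\text{all nodes }J}Z_J^4N_J^{-1/2}b_J,\qquad A_2=\sum_{K\text{ inner}}u_K(S_K+Z_K^5),\qquad A_3=\sum_{K\text{ boundary}}Z_K^2\int_Ks^p.$$

**Lemma 4.** *Let $A=A_1+A_2+A_3$. Then $\sum_{K\in\tilde m}W_K\le CA$, and for all $m'\succeq\tilde m$,*

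$$d_p^p(s\mathbb{1}_{J_0},\hat s_{m'})\le C\sum_{J\in m'}W_J+CA.$$

*Proof.* By distinguishing whether $s>2|g|$ or not, we get

$$s^p\le2^p|s-g|^p+(2|g|)^{p-1}s.\tag{7}$$

With Jensen's inequality, this gives $|J|^{1-p}\mu_J^p\le C(b_J+G_J^{p-1}\mu_J)$. Both $D_J/\mu_J$ and $\sqrt{N_J}/\mu_J$ are at most $Z_J^2N_J^{-1/2}$. Hence,

$$|J|^{1-p}\varepsilon_J^p+W_J\le C\big(Z_J^4N_J^{-1/2}b_J+u_JZ_J^5\big).\tag{8}$$

For a boundary cell $K$, we have $|\hat s_K|\le Ck/|K|$ and $|K|^{1-p}k^p\le Z_K^p\int_Ks^p$. Thus,

$$\int_K|s-\hat s_K|^p+W_K\le CZ_K^2\int_Ks^p.\tag{9}$$

The first assertion follows from (8) and (9).

Let now $K$ be an inner cell. Let $T$ be the subtree rooted at $K$ whose leaves are the cells of $m'$ included in $K$. If $J\in T$ and $Z_J^5\le a$, then $\mu_J\le aN_J$. We use (4), and then $x^{p-1}y\le x^p+y^p$ with $x=(b_J/|J|)^{1/p}$ and $y=N_J/|J|$, to get

$$u_J\le CN_J^{-p/2}|J|\,(y^p+x^{p-1}y)\le C\big(W_J+N_J^{-1/2}b_J\big).$$

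Since $G_J$ does not increase from a node to its children, Lemma 3 applies and yields

$$\sum_{J\in T}u_JZ_J^5\le u_KS_K+C\sum_{J\in T}\big(W_J+N_J^{-1/2}b_J\big).\tag{10}$$

By convexity of $x\mapsto x^{1-p}$, the children of $J$ satisfy $W_{J'}+W_{J''}\ge2^{p/2}W_J$. The sum of the $W_J$ over $T$ is therefore at most $(1-2^{-p/2})^{-1}$ times their sum over the leaves.

We combine (3), (8) and (10) on the inner cells. We use (9) on the boundary cells, which cannot be split. It remains to note that $\sum_{J\in m'}b_J=\sum_{J\in\mathcal{T}_0}b_J\le\sqrt kA_1$. $\square$

**Lemma 5.** *We have $\mathbb{E}[A\mathbb{1}_{\Omega_0}]\le Cn^p\rho_n(f,m)$.*

*Proof.* Let $n_I=n'P(I)$. Since $p-1+\beta=p/2$,

$$\sum_{I\in m}(n_I/|I|)^{p-1}\min\{n_I,n_I^\beta\}\le n^pv_n(f,m).\tag{11}$$

On $\Omega_0$, we have $|s-g|\le3n|f-f_m|$ and, by (1), $|g|\le Cn_I/|I|$ on $I$.

*The term $A_1$.* Fubini's theorem and Lemma 2 give

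$$\mathbb{E}[A_1\mathbb{1}_{\Omega_0}]\le Cn^pd_p^p(f,f_m)\sum_{l\ge0}2^{-l/2}.$$

*The term $A_2$.* Let $K\subset I$ be an inner cell. On $\Omega_0$, $N_K\le Z_K\mu_K\le3n_IZ_K$, and thus $1\le3Z_K\min\{1,n_I/N_K\}$. With $V_K=Z_K(S_K+Z_K^5)$, we obtain

$$u_K(S_K+Z_K^5)\le C(n_I/|I|)^{p-1}N_K^\beta\min\{1,n_I/N_K\}V_K.$$

As $t\ge4$, we have $\mathbb{E}V_J^2\le C$ for each node $J$. The cell $K$ is either the root, or a child of a node that contains one of the two endpoints of $I$. We apply Lemma 2 at these endpoints to the variable $V_{J'}+V_{J''}$, which is a function of the block of the parent $J$. The sum of the $V_K$ over the inner cells of a given height included in $I$ then has a bounded expectation. Finally, since $0<\beta<1$,

$$\sum_{l\ge0}(k2^l)^\beta\min\{1,n_I/(k2^l)\}\le C\min\{n_I,n_I^\beta\},$$

and we use (11).

*The term $A_3$.* By (7), we have on $\Omega_0$

$$A_3\le CA_1+C\sum_{I\in m}(n_I/|I|)^{p-1}H_I,\qquad H_I=\sum_{K\text{ boundary}}Z_K^2\int_{K\cap I}s.$$

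A boundary cell that meets $I$ contains an endpoint of $I$, and $\int_Ks\le kZ_K$. Lemma 2 at the two endpoints gives $\mathbb{E}H_I\le C$. On $\Omega_0$, we also have

$$H_I\le3n'\int_If(x)\sum_{K\in\mathcal{T}_0}Z_K^2\mathbb{1}_K(x)\,\mathrm{d}x,$$

whose expectation is at most $Cn_I$ by the same lemma. Hence $\mathbb{E}[H_I\mathbb{1}_{\Omega_0}]\le C\min\{1,n_I\}$, and we use (11) again. $\square$

*Proof of Theorem 3.* The constants in Lemma 4 do not depend on $\kappa$. For $\kappa$ large enough, Lemma 1 applies to $\tilde m$ with $B=CA$, and gives $d_p^p(s\mathbb{1}_{J_0},\hat s_{\hat m})\le CA$. On $\Omega_0$, we deduce

$$\int_{J_0}|f-\hat f|^p\le Cn^{-p}A+Cn^{-p/2}\|f\|_p^p.$$

The left-hand side is independent of $\Omega_0$, and $\mathbb{P}(\Omega_0)\ge1/2$. Its expectation is therefore at most $C\rho_n(f,m)$, by Lemma 5 and (2).

Outside $J_0$, $\hat f$ vanishes and $\mathbb{E}[P(J_0^c)]=2/(n'+1)$. We apply (7) to $f$ and $f_m$ to get

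$$\mathbb{E}\int_{J_0^c}f^p\le Cd_p^p(f,f_m)+C\sum_{I\in m}\Big(\frac{P(I)}{|I|}\Big)^{p-1}\min\Big\{P(I),\frac2{n'}\Big\}.$$

This is at most $C\rho_n(f,m)$ by (1) and (11). $\square$

### 4.5. Proof of Theorem 4

We extend the sample to an infinite sequence. Then $X_1,\dots,X_{n'}$ form a Poisson process with intensity $s=nf/2$. Since $\mathbb{P}(n'>n)\le e^{-cn}$,

$$\mathbb{E}_f[d_p^p(f,\hat f)]\le Cn^{-p}\big(\mathbb{E}[d_p^p(s,\hat s_{\hat m})]+\|f\|_p^p\big).\tag{12}$$

We write $\lambda=\lambda_n\ge1$ and

$$\operatorname{pen}_{\rm id}(m)=\sum_{J\in m}|J|^{1-p}(\lambda\mu_J+\lambda^2)^{p/2}.$$

Nodes with $\mu_J=0$ satisfy $\varepsilon_J=0$ almost surely, and are ignored in the deviation bounds. We use Bennett's inequality for Poisson integrals, together with $(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$. This gives, for $x>0$,

$$\mathbb{P}(\varepsilon_J\ge x)\le2(r+1)(1+x/\mu_J)^{-x/2}\le2(r+1)\exp\Big(-\frac{x^2}{2(\mu_J+x)}\Big).\tag{13}$$

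By integration, we have for all $\tau>0$

$$\mathbb{E}(\varepsilon_J-\tau)_+^p\le C\eta^{-p}e^{-\eta\tau},\qquad\text{where }\eta=\tfrac12\log(1+\tau/\mu_J).\tag{14}$$

The following claim allows us to sum over all depths.

**Claim 1.** *For every non-negative $h\in\mathbb{L}^p([0,1])$,*

$$\sum_{J\text{ dyadic}}|J|^{1-p}\min\Big\{1,\int_Jh\Big\}^{p+1}\le C\|h\|_p^p.$$

*Proof.* Let $h^*$ be the dyadic maximal function of $h$. The sum is at most

$$\int\sum_{j\ge0}2^{jp}\min\{1,2^{-j}h^*\}^{p+1}\le C\int(h^*)^p.$$

We conclude by Doob's inequality. $\square$

**Lemma 6.** *Let $m\in\mathcal{M}_\infty$ and $g=nf_m/2$. There is a random variable $\Xi\ge0$ such that*

$$\sum_{J\in m'}|J|^{1-p}\varepsilon_J^p\le C_0\operatorname{pen}_{\rm id}(m')+\Xi\qquad\text{for all }m'\succeq m,$$

*and $\mathbb{E}\,\Xi\le C\{d_p^p(s,g)+\operatorname{pen}_{\rm id}(m)+\|f\|_p^p\}$.*

*Proof.* Let $a=16(2p+1)$ and

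$$\tau_J=\max\{\sqrt\lambda\,\mu_J,\ a\lambda\}\quad\text{if }p=2,\qquad\tau_J=a\sqrt{\lambda\mu_J+\lambda^2}\quad\text{if }p>2.$$

We apply (14) with $\tau=\tau_J$. In both cases, $\eta\tau\ge(a/8)\log n$. When $p=2$, this follows from $\eta\ge\frac14\log\lambda\ge\frac18\log\log n$. When $p>2$, it follows from $2\eta\tau\ge\tau^2/(\mu_J+\tau)\ge a\lambda/2$.

As $\tau\ge a$, we also have $\eta\tau\ge(a/2)\log(1+1/\mu_J)$ and $\eta\ge1/(4n)$. Averaging the two lower bounds on $\eta\tau$ gives

$$e^{-\eta\tau}\le\big(\min\{1,\mu_J\}/n\big)^{2p+1}\le n^{-p}P(J)^{p+1}.$$

By Claim 1, the variable

$$\Xi_1=\sum_{J\text{ dyadic}}|J|^{1-p}(\varepsilon_J-\tau_J)_+^p$$

satisfies $\mathbb{E}\,\Xi_1\le C\|f\|_p^p$. This proves the lemma when $p>2$.

We suppose from now on that $p=2$. A node included in an interval of $m$ is *high* if $\mu_J>2|J|G_J$, and *low* otherwise. This distinction is not random.

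*High nodes.* They satisfy $\mu_J\le2\int_J|s-g|$, and thus $\mu_J^2/|J|\le4b_J$. Inequality (14) with $\tau=\mu_J+6$ gives $\mathbb{E}(\varepsilon_J-\mu_J-6)_+^2\le C\min\{1,\mu_J\}^3$. By Claim 1 with $h=2|s-g|$, the variable

$$\Xi_2=\sum_{J\text{ high}}|J|^{-1}(\varepsilon_J-\mu_J-6)_+^2$$

satisfies $\mathbb{E}\,\Xi_2\le Cd_2^2(s,g)$. The high cells of $m'$ contribute at most $C\{d_2^2(s,g)+\operatorname{pen}_{\rm id}(m')+\Xi_2\}$ to the sum in the lemma.

*Low nodes.* For every node, let

$$Y_J=\frac{\min\{\varepsilon_J,\sqrt\lambda\,\mu_J\}^2}{\lambda\mu_J},$$

with $Y_J=0$ if $\mu_J=0$. A low node satisfies

$$|J|^{-1}\varepsilon_J^2\le6\lambda G_JY_J+3a^2\lambda^2|J|^{-1}+3|J|^{-1}(\varepsilon_J-\tau_J)_+^2.\tag{15}$$

The last two terms are controlled by $\operatorname{pen}_{\rm id}(m')$ and $\Xi_1$. As to the first one, note that $Y_J\le\mu_J$. For $0<y\le\mu_J$, (13) with $x=\sqrt{\lambda\mu_Jy}$ gives $\mathbb{P}(Y_J\ge y)\le2(r+1)e^{-y/4}$. Hence $\mathbb{E}e^{Y_J/8}\le2r+3$.

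For $I\in m$, we define

$$\xi_I=\sup_{T,\mathcal{A}}\Big(\sum_{J\in\mathcal{A}}Y_J-C_1|T|\Big)_+,$$

where $T$ is a subtree rooted at $I$, and $\mathcal{A}\subset T$ is a set of disjoint nodes. There are at most $4^j$ subtrees with $j$ nodes, and thus at most $8^j$ corresponding pairs. The variables $(Y_J)_{J\in\mathcal{A}}$ are independent. For $C_1$ large enough, we get

$$\mathbb{E}e^{\xi_I/8}\le1+\sum_{j\ge1}\big(8(2r+3)e^{-C_1/8}\big)^j\le2.$$

Let $T$ be the subtree rooted at $I$ whose leaves are the cells of $m'$ included in $I$. For $0\le y<G_I$, the set $\{J\in T:G_J>y\}$ is a subtree rooted at $I$. We apply the definition of $\xi_I$ to this subtree and to the cells of $m'$ that it contains. Integrating in $y$ gives

$$\sum_{J\in m',\,J\subset I}G_JY_J\le C_1\sum_{J\in T}G_J+G_I\xi_I.$$

The inverse lengths of a dyadic interval $J$ and of its ancestors add up to at most $2/|J|$. We use (4) and $\sqrt{b_J/|J|}\le\lambda/|J|+b_J/\lambda$ to obtain

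$$\lambda\sum_{J\in T}G_J\le C\lambda\sum_{J\in m',\,J\subset I}\frac1{|J|}\int_J|g|\le C\sum_{J\in m',\,J\subset I}\Big(\frac{\lambda\mu_J+\lambda^2}{|J|}+b_J\Big).$$

In view of (15), the inequality of the lemma holds with

$$\Xi=C\Big\{\Xi_1+\Xi_2+d_2^2(s,g)+\lambda\sum_{I\in m}G_I\xi_I\Big\}.$$

The last term has expectation at most $C\operatorname{pen}_{\rm id}(m)$, since $G_I\le C\mu_I/|I|$ by (1). $\square$

*Proof of Theorem 4.* We have $\mu_J\le N_J+\varepsilon_J$, and therefore

$$(\lambda\mu_J+\lambda^2)^{p/2}\le C(\lambda N_J+\lambda^2)^{p/2}+\varepsilon_J^p/(2C_0).$$

Lemma 6 then gives $\sum_{J\in m'}|J|^{1-p}\varepsilon_J^p\le C\sum_{J\in m'}W_J+2\Xi$. By (3), Lemma 1 applies with $B=C(d_p^p(s,g)+\Xi)$ when $\kappa$ is large enough. As $\mathbb{E}N_J^{p/2}\le C(1+\mu_J)^{p/2}$, we obtain for all $m\in\mathcal{M}_\infty$

$$\mathbb{E}[d_p^p(s,\hat s_{\hat m})]\le C\big\{d_p^p(s,\mathcal{P}_r(m))+\operatorname{pen}_{\rm id}(m)+\|f\|_p^p\big\}.\tag{16}$$

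It remains to remove the intervals of small mass. We fix $m$ and define a coarser partition $m^\circ$. Starting from $[0,1]$, we split a node $J$ if it is split in the construction of $m$ and if $\mu_J\ge2\lambda$. Let

$$\phi(x)=\min\{x,\sqrt x\},\qquad\Phi_J=|J|^{1-p}\phi(\mu_J)^p.$$

The subadditivity of $\phi$ and Hölder's inequality give

$$\sum_{K\in m^\circ}\Phi_K\le\sum_{I\in m}\Phi_I\le n^pv_n(f,m).$$

Since $\phi(x)^2\ge x-1/4$ and $p\ge2$, the children of a node with $\mu_J\ge2$ satisfy

$$\Phi_{J'}+\Phi_{J''}\ge2^{p/2}|J|^{1-p}(\mu_J-1/2)^{p/2}\ge\tfrac32\Phi_J.$$

The sum of the $\Phi_J$ over the nodes split in $m^\circ$ is thus at most $2n^pv_n(f,m)$. A cell of $m^\circ$ with parent $J$ contributes at most $C\lambda^{p/2}\Phi_J$ to $\operatorname{pen}_{\rm id}(m^\circ)$. Hence,

$$\operatorname{pen}_{\rm id}(m^\circ)\le C\lambda^{p/2}n^pv_n(f,m).$$

This also holds when $m^\circ=\{[0,1]\}$, because $\lambda\le Cn$.

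On the cells of $m^\circ\setminus m$, we approximate $s$ by zero. An interval $I\in m$ included in such a cell satisfies $\mu_I<2\lambda$, so $\mu_I\le\sqrt{2\lambda}\,\phi(\mu_I)$. By (1) and (2),

$$d_p^p(s,\mathcal{P}_r(m^\circ))\le Cn^p\big\{d_p^p(f,\mathcal{P}_r(m))+\lambda^{p/2}v_n(f,m)\big\}.$$

We apply (16) to $m^\circ$, and conclude with (12) and (2). $\square$

### 4.6. Proof of Corollary 5

Since $\|f\|_q$ increases with $q$, we may suppose that $q\le p/(2-p)$. Then $1-p\nu=(p-1)/(q-1)$ and $q(1-p\nu)=p(1-\nu)$. We use $\min\{P(I),\sqrt{P(I)/n}\}\le P(I)^{1-\nu}n^{-\nu}$, and then the inequalities of Jensen and Hölder. If $m$ has at most $D$ intervals,

$$v_n(f,m)\le n^{-p\nu}\sum_{I\in m}\big(|I|^{1-q}P(I)^q\big)^{1-p\nu}\le(D/n)^{p\nu}\|f\|_q^{p(1-\nu)}.$$

We then apply Theorem 3. $\square$

### 4.7. Proof of Theorem 6

Petrushev's theorem ([Pet88], see also Chapter 12 of [DL93]) states that $\sigma_D(f)\le CRD^{-\alpha}$ for $f\in\mathcal{B}^\alpha_{\pi,\pi}(R)$, when $1/\pi=\alpha+1/p$ and $0<\alpha<r+1$. The upper bound follows from Corollary 5 with $D=\lceil n^{\nu/(\alpha+\nu)}\rceil$.

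For the lower bound, we keep this value of $D$. We define $w$ by $Dw=1/2$ if $\nu=1/2$, and by $(Dw)^{1/p-1/q}=D^{-\alpha}$ otherwise. We set $h=\delta D^{-\alpha}(Dw)^{-1/p}$, where $\delta>0$ is a small constant. For $n$ large, $Dw\le1/2$ and $Dhw\le1/2$.

Let $\varphi$ be an infinitely differentiable density with compact support in $(0,1)$. For $\theta\in\{0,1\}^D$, consider the density

$$f_\theta(x)=1-Dhw+h\sum_{i=1}^D\varphi\big(x/w-2(i-1)-\theta_i\big).$$

It satisfies $\|f_\theta\|_q\le1+Ch(Dw)^{1/q}\le1+C\delta$, and

$$\omega_\pi(f_\theta,x)\le Ch(Dw)^{1/\pi}\min\{1,x/w\}^{\lfloor\alpha\rfloor+1}.$$

Its Besov semi-norm is therefore at most $Ch(Dw)^{1/\pi}w^{-\alpha}=C\delta$. Hence $f_\theta\in\mathcal{F}$ when $\delta$ is small enough.

If $\theta$ and $\theta'$ differ in one coordinate, the squared Hellinger distance between $f_\theta$ and $f_{\theta'}$ is at most

$$Cw\min\{h,h^2\}\le C\delta D^{-1-\alpha/\nu}\le C\delta/n.$$

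Assouad's lemma [Tsy09] then shows that every estimator $\tilde f$ satisfies

$$\max_\theta\mathbb{E}_{f_\theta}[d_p^p(f_\theta,\tilde f)]\ge cDwh^p=c\delta^pD^{-\alpha p}.\qquad\square$$
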